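# Stabbing numbers and the size of the conjugate of nonconvex bivariate piecewise linear-quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a triangulation of a convex polygon with $n$ triangles. We ask how large the conjugate of a piecewise linear-quadratic (PLQ) function on that triangulation can be. The worst-case size is at least a constant times $n\bar\sigma$ and at most $n\sigma\,2^{O(\alpha(n)^2)}$. Here $\bar\sigma$ and $\sigma$ are the mean and the largest number of triangles crossed by a segment, and $\alpha$ is the inverse Ackermann function. Up to the inverse-Ackermann factor, the answer is $n^{3/2}$ on every quasi-uniform mesh, $n\log n$ on the best triangulations, and $n^2$ on the worst. In particular, no family of triangulations admits a linear-time algorithm.

We also give a deterministic algorithm whose running time is within a factor $\log^3 n$ of the upper bound. No general position assumption is needed.

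## 1 Introduction

Our interest in the size of conjugates has two sources. In global optimization, the conjugate is an intermediate step toward the convex envelope. In computational convex analysis, other transforms are assembled from it. In both settings a PLQ function is often a model built on a mesh that the user chooses. It is then natural to ask *how the choice of mesh affects the size of the conjugate, and whether some mesh keeps that size linear*.

For data sampled on a grid, the discrete conjugate is computable in linear time [1]. Convex bivariate PLQ functions were treated in [2], and in linear time in [3]. For the nonconvex function $x_1x_2$, the convex envelope over a convex polygon is described in [4]. Nonconvex polygons are handled in polynomial time in [5].

The closest work is by Karmarkar and Lucet [6], who consider general nonconvex bivariate PLQ functions. They state that the conjugate has a parabolic subdivision and can be computed in linear time when the input is triangulated. They time their code on square grids, and conjecture that the cost is linear in the number of edges. The sequel [7] states a linear bound for the convex envelope. The complexity argument in [6] lets two pieces interact only when they share a vertex or an edge. Distant pieces do interact, and we show that these statements fail on *every* sufficiently large triangulation.

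Computational geometry supplies a bound that ignores the mesh. The conjugate is an upper envelope of $n$ bivariate functions of constant description complexity, so its size is $O(n^{2+\varepsilon})$ by Halperin and Sharir [8]. We know of no better published bound, even for a square grid.

Several earlier ideas are relevant. Convex hulls of spheres in $\mathbb R^3$ can have quadratic size [9], and our lower bound uses a similar crossing of two families of thin features. The exponent $3/2$ occurs for visibility and shortest path maps on realistic polyhedral terrains [10]. Our upper bound uses the sampling method of Clarkson and Shor [11] and Davenport–Schinzel sequences [12, 13].

Write $\beta$ for a factor of the form $2^{O(\alpha(n)^2)}$, which grows more slowly than any iterated logarithm. The paper makes four contributions.

1. Every triangulation carries an open set of PLQ functions whose conjugates have size $\Omega(n\bar\sigma)$, and $\bar\sigma=\Omega(\log n)$ always.
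2. Every conjugate has size at most $n\sigma\beta$.
3. The conjugate can be computed in time $n\sigma\beta\log^3 n$.
4. The two size bounds agree up to $\beta$ on every quasi-uniform mesh, and on meshes with any stabbing number from order $\log n$ to order $n$.

Section 2 fixes notation. Section 3 proves the bounds and describes the algorithm. Section 4 applies them to specific meshes, and Section 5 lists what remains open.

## 2 Preliminaries

Let $\mathcal T$ be a triangulation of a compact convex polygon $\Omega$, with $n\ge2$ triangles and vertex set $V$. Interior vertices are allowed. As in [6], an *entity* is a vertex, an edge or a triangle. Entities are closed, and their relative interiors partition $\Omega$. There are at most $7n$ entities, and $|V|\ge n/2$.

The *stabbing number* $\sigma$ is the largest number of triangles that one line meets in more than a point. Let $c(v,p)$ be the number of triangles whose interior meets the segment $[v,p]$. The *mean stabbing number* $\bar\sigma$ is the expectation of $c(v,p)$, with $v$ uniform in $V$ and $p$ independent and uniform in $\Omega$. Both numbers are affine invariants, and $\bar\sigma\le\sigma\le n$.

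We write $\operatorname{PLQ}(\mathcal T)$ for the finite-dimensional space of functions that are continuous on $\Omega$ and equal a polynomial $q_T$ of degree at most two on each triangle $T$. They are extended by $+\infty$ outside $\Omega$. The conjugate is
$$f^*(s)=\max_{x\in\Omega}\ \big(s^Tx-f(x)\big).$$
If $M(s)$ is the set of maximizers, then $\partial f^*(s)=\operatorname{conv}M(s)$. Hence $M(s)$ is a singleton for almost every $s$. Also, $\partial f^*(s)$ is the convex hull of the limits of gradients at points tending to $s$ [14, Theorem 25.6].

A *conic* is an irreducible curve of degree one or two. A *trapezoid* is a set
$$\{s:\ t_0<s_2<t_1,\ \ l(s_2)<s_1<r(s_2)\},$$
where the *levels* $t_0,t_1$ may be infinite, and each of the *sides* $l<r$ is either infinite or continuous with graph in a conic.

The *size* of $f^*$ is the least number of disjoint trapezoids whose closures cover $\mathbb R^2$ and on each of which $f^*$ is a polynomial. We study
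$$N(\mathcal T)=\max\{\text{size of }f^*:\ f\in\operatorname{PLQ}(\mathcal T)\}.$$
Our lower bound counts distinct boundary curves, so it also applies to any description of the pieces by quadratic inequalities.

An entity $E$ is *active* if $f$ is strictly convex on $E$. Vertices are always active. For active $E$, extend $f|_E$ as a polynomial to the affine hull of $E$, and maximize $s^Tx-f(x)$ there. The maximizer $x_E(s)$ is affine in $s$, the value $g_E(s)$ has degree at most two, and $\nabla g_E=x_E$. The set
$$P_E=\{s:\ x_E(s)\in\operatorname{ri}E\}$$
is the plane, an open strip or an open triangle.

**Example 1.** For a vertex $v$, $g_v(s)=s^Tv-f(v)$. For an active triangle $T$, the function $g_T-g_v$ is a strictly convex quadratic minimized at $\nabla q_T(v)$. If it changes sign, then $\{g_T=g_v\}$ is an ellipse centered at $\nabla q_T(v)$.

Let $U_E$ be the semialgebraic set of $s$ for which $M(s)$ is a single point of $\operatorname{ri}E$. It is empty unless $E$ is active. The *cell* of $E$ is $D_E=\operatorname{cl}\operatorname{int}U_E\subset\operatorname{cl}P_E$, and it need not be connected. The cells cover the plane and have disjoint interiors. By continuity,
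$$f^*(s)=g_E(s)\quad\text{and}\quad x_E(s)\in M(s)\cap E\qquad(s\in D_E).\tag{1}$$
Since the maximizer is almost always unique,
$$s\in D_E\iff f^*(s)=g_E(s)\qquad\text{for almost every }s\in P_E.\tag{2}$$

Finally, we use the following *envelope theorem* [12, 13]. Take $d$ continuous functions, each defined on an interval, with any two graphs meeting at most four times. Their upper envelope has $O(\lambda_6(d))$ breakpoints and is computable in time $O(\lambda_6(d)\log d)$, where $\lambda_6(d)\le d\,2^{O(\alpha(d)^2)}$. As in [13], an operation on semialgebraic sets of constant description complexity costs one unit of time. The constant hidden in $\beta$ is absolute and may change from line to line.

## 3 Counting and Computing the Pieces of the Conjugate

### 3.1 Lower bound

We start from a convex quadratic that is almost flat in one direction $u$, and make a tiny dent at many vertices. Each dent then interacts with the undented triangles on the line through it in direction $u$.

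Call $u$ *admissible* if no line with direction $u$ contains two vertices. Let $C(u)$ be the number of pairs $(v,T)$ such that the line $v+\mathbb Ru$ meets $\operatorname{int}T$.

**Proposition 1.** *Let $u$ be admissible. For all $f$ in a nonempty open subset of $\operatorname{PLQ}(\mathcal T)$, the set where $f^*$ is not differentiable contains arcs of at least $(C(u)-n)/10$ distinct ellipses.*

*Proof.* After a linear change of variables, $u$ is vertical. Exactly $n$ of the counted pairs have $v\in T$, one for the middle vertex of each triangle.

Mark each vertex independently with probability $1/4$. Call a counted pair $(v,T)$ *good* if $v$ is marked and no vertex of $T$ is. A pair with $v\notin T$ is good with probability $27/256>1/10$. Fix a marked set $V'$ with at least $(C(u)-n)/10$ good pairs.

Let $\phi_w$ be the piecewise linear hat function of the vertex $w$. For small $\delta\in(0,1/2)$, put
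$$q(x)=x_1^2+\delta^2x_2^2,\qquad \omega=\sum_{w\in V'}\phi_w(1-\delta-\phi_w),\qquad f_0=q+\omega .$$
Let $B_w=\{\phi_w\ge1-\delta\}$ for $w\in V'$, and let $d_\Omega$ be the diameter of $\Omega$. Outside the sets $B_w$ we have $\omega\ge0$. For $x\in B_w$, the number $t=1-\phi_w(x)\le\delta$ satisfies $|x-w|\le t\,d_\Omega$. The other terms of $\omega$ are nonnegative there, so
$$\omega(x)\ge(1-t)(t-\delta)\ge t-\delta\ge|x-w|/d_\Omega-\delta.\tag{3}$$

Fix a good pair $(v,T)$ and a point $(v_1,y)\in\operatorname{int}T$. Set
$$p=\Big(v_1+\sqrt{\delta-\delta^2(y-v_2)^2},\ y\Big),\qquad s=\nabla q(p).$$
For small $\delta$ we have $p\in\operatorname{int}T$ and $q(v-p)=\delta$. Up to a constant, $f_0(x)-s^Tx$ equals
$$m(x)=q(x-p)+\omega(x),$$
and $m(p)=m(v)=0$. We check that $m>0$ everywhere else when $\delta$ is small.

- Outside the sets $B_w$, we have $m(x)\ge q(x-p)>0$ for $x\ne p$.
- On $B_w$ with $w\ne v$, the quantity $|x_1-p_1|$ tends uniformly to $|w_1-v_1|>0$ as $\delta\to0$, while $\omega\ge-\delta$.
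- On $B_v$, convexity of $q$, the bound $|\nabla q(v-p)|\le2\sqrt\delta$ and (3) give $m(x)\ge(1/d_\Omega-2\sqrt\delta)|x-v|\ge|x-v|/(2d_\Omega)$.

One value of $\delta$ works for all good pairs.

A small change of $f_0$ and $s$ changes $m$ by a function with small supremum norm and small Lipschitz constant. The minimizers therefore stay in $B_v\cup T$. The minimum over $B_v$ stays at $v$, and the minimum over $T$ stays in $\operatorname{int}T$. Hence, for all $f$ near $f_0$,
$$f^*=\max(g_v,g_T)\quad\text{on a fixed small disc around }s.$$
For $f_0$, the difference $g_T-g_v$ vanishes at $s$ with gradient $p-v\ne0$. For $f$ near $f_0$ it still changes sign in the disc. So $f^*$ is not differentiable along an arc of the ellipse of Example 1, whose center is $\nabla q_T(v)$.

It remains to separate the centers. Good pairs with different vertices have different centers for $f_0$, and hence for nearby $f$. For $T\ne T'$, the linear map $f\mapsto\nabla q_T(v)-\nabla q_{T'}(v)$ is nonzero, as the hat function of a vertex of $T$ outside $T'$ shows. Removing finitely many proper subspaces from a neighborhood of $f_0$ makes all the centers distinct. ∎

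**Remark.** The same count applies to the convex envelope. For $s$ on the arc belonging to $(v,T)$, we have $f^{**}(x)=f(v)+s^T(x-v)$ on $[v,x_T(s)]$. The vector $x_T(s)-v$ is an outer normal to the ellipse at $s$. These segments thus sweep a two-dimensional region on which $f^{**}(x)-f(v)$ is the support function of the ellipse evaluated at $x-v$. Different good pairs give different analytic expressions, none of them rational.

**Proposition 2.** *Some admissible direction satisfies $C(u)\ge n\bar\sigma/32$. Moreover, $\bar\sigma\ge\frac12\log_2(n/6)$.*

*Proof.* By John's ellipse theorem we may assume, after an affine map, that $\Omega$ contains a disc of radius $1$ and lies in a disc of radius $2$. Let $k(v,\theta)$ count the triangles whose interior meets the line through $v$ at angle $\theta$. Polar coordinates at $v$ give
$$\mathbb E_p\,c(v,p)\le\frac1\pi\int_0^{2\pi}\!\!\int_0^4k(v,\theta)\,\rho\,d\rho\,d\theta=\frac{16}{2\pi}\int_0^{2\pi}k(v,\theta)\,d\theta .$$
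Summing over $v$ shows that the mean of $C(u)$ is at least $|V|\bar\sigma/16\ge n\bar\sigma/32$. All but finitely many directions are admissible, which proves the first claim.

For almost every $p$, each segment $[p,v]$ passes through a chain of edge-adjacent triangles. The chain runs from the triangle containing $p$ to a triangle with vertex $v$. The triangles reachable by chains of at most $k\ge1$ triangles have at most $3\cdot2^{k-1}$ vertices in total. Take $k=\lfloor\log_2(|V|/3)\rfloor$. Then at least half of the vertices satisfy $c(v,p)\ge k+1\ge\log_2(n/6)$, and this is trivially true when $k=0$. ∎

### 3.2 Upper bound

We first show that an entity has $O(\sigma)$ neighbors on average. We then show that the size of a cell is almost linear in its number of neighbors.

A *bridge* is a nondegenerate segment of the form $\partial f^*(s)$. Two distinct entities $E,F$ are *linked* if, for infinitely many $s$, the set $\partial f^*(s)$ is a bridge with one endpoint in $\operatorname{ri}E$ and the other in $\operatorname{ri}F$. They are *neighbors* if they are linked or one contains the other.

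**Proposition 3.** *There are $O(n\sigma)$ pairs of neighbors.*

*Proof.* Containment accounts for $O(n)$ pairs. Choose one bridge for each linked pair.

The nonnegative function $f^{**}(x)-s^Tx+f^*(s)$ vanishes exactly on $\partial f^*(s)$ and is affine on every $\partial f^*(s')$. So two subdifferentials intersect in a face of each, and distinct bridges share at most an endpoint.

The relative interiors of entities cut a chord of $\Omega$ into at most $\sigma$ open intervals and $\sigma+1$ points. Select each entity independently with probability $\gamma=1/(2\sigma+1)$. A linked pair *survives* if both its entities are selected and its bridge meets the relative interior of no other selected entity. This has probability at least $\gamma^2(1-\gamma)^{2\sigma}\ge\gamma^2/e$.

For a selected $E$, let $K_E$ be the convex hull of the endpoints of surviving bridges in $\operatorname{ri}E$. These compact convex sets are disjoint. Outside them, the surviving bridges are disjoint open segments. Contracting each $K_E$ shows that the surviving pairs form a simple planar graph. Its expected number of edges is therefore at most $3\cdot7n\gamma$. So there are at most $21e\,n(2\sigma+1)$ linked pairs. ∎

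For compact $K\subset\Omega$, write $h_K(s)=\max_{x\in K}(s^Tx-f(x))$, with $h_\emptyset=-\infty$. Fix an active entity $E$ and a set $\mathcal N$ of $d$ other entities that includes all neighbors of $E$. Define
$$X=\{s:\ g_E(s)\ge h_F(s)\ \text{ for all }F\in\mathcal N\}.$$

**Lemma 4.** *We have $D_E\subset X$, and all but finitely many points of $\partial D_E\cap P_E$ lie in $\partial X$.*

*Proof.* The inclusion follows from (1). The cell boundaries form a semialgebraic curve. So, with finitely many exceptions, a point $s\in\partial D_E\cap P_E$ lies in exactly one other cell $D_F$. Every gradient of $f^*$ near $s$ is a value of $x_E$ or $x_F$. Hence $\partial f^*(s)=[a,b]$, where $a=x_E(s)\in\operatorname{ri}E$ and $b=x_F(s)\in F$. We show that $s$ is a limit of points outside $X$.

If $a=b$, then $F$ contains $E$, so $F\in\mathcal N$. The point $s$ is a limit of points $s'\in U_F\cap P_E$. At each of them, uniqueness of the maximizer gives $h_F(s')=f^*(s')>g_E(s')$.

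If $a\ne b$, let $F'$ be the entity with $b\in\operatorname{ri}F'$. Strict convexity on $E$ gives $F'\ne E$. After discarding finitely many more points $s$, the entity $F'$ is linked to $E$. Now
$$h_{F'}(s')-g_E(s')\ge s'^Tb-f(b)-g_E(s').$$
The right side vanishes at $s'=s$ with gradient $b-a\ne0$, so it is positive arbitrarily close to $s$. ∎

A *basic set* is a closed set defined by a Boolean combination of $O(1)$ inequalities of degree at most two. Let $K$ be a point, a segment or a convex polygon with $O(1)$ sides, contained in one triangle. Then $\{g_E\ge h_K\}$ is basic. Indeed, an extreme maximizer over $K$ lies in the relative interior of a face $K'$ of $K$ on which $f$ is strictly convex. So $h_K(s)$ is the largest $g_{K'}(s)$ over such faces with $x_{K'}(s)\in K'$.

A *foliation* is a pair $(W,\rho)$ of one of two kinds:

- $W=\mathbb R^2$, and $\rho$ is a nonzero linear function;
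- $W$ is an open convex wedge, and $\rho$ is the distance to its apex.

Its *leaves* are the level sets of $\rho$ in $W$. A set is *adapted* if its intersection with each leaf is connected or empty.

A *conic graph* is a set that splits into finitely many open arcs of conics when finitely many points, its nodes, are removed. Its size is the number of nodes and arcs.

**Lemma 5.** *Let $Y$ and $Y'$ each be an intersection of at most $d=O(n)$ basic sets adapted to $(W,\rho)$. Then $(\partial Y\cup\partial Y')\cap W$ is a conic graph of size at most $(d+1)\beta$. Each arc is contained in or disjoint from $\partial Y$, and likewise for $\partial Y'$. The graph is computable in time $(d+1)\beta\log n$.*

*Proof.* Use $\rho$ and the position along the leaf, linear or angular, as coordinates. For one basic set, $O(1)$ values split the range of $\rho$ into open intervals. Over each interval the section is empty, or each of its two ends follows a conic or stays at an end of the leaf.

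The section of $Y$, when nonempty, runs from the largest lower end to the smallest upper end. In each of these two families, merge overlapping arcs of the same conic. Any two remaining arcs meet at most four times. By the envelope theorem, $(d+1)\beta$ values split the range of $\rho$ into intervals over which $Y$ is empty or lies between two fixed arcs or leaf ends.

Do the same for $Y'$ and take the common refinement. Split each interval $O(1)$ more times, so that the at most four arcs over it are pairwise equal or disjoint.

On a leaf separating two intervals, a point is interior to $Y$ exactly when it lies strictly between the limiting ends of the sections on both sides. So $\partial Y$ meets that leaf in $O(1)$ points and arcs, and so does $\partial Y'$. Cutting these at all arc endpoints on the leaf completes the graph. The time bound is that of the envelope theorem. ∎

The next proposition is the key step. Its main case is a strictly convex triangle, which we handle with three foliations.

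**Proposition 6.** *The cell $D_E$ is the closure of a union of at most $(d+1)\beta$ disjoint trapezoids whose finite sides lie in $\partial D_E$.*

*Proof.* We first construct a conic graph $\Gamma\subset P_E$ of size at most $(d+1)\beta$ that contains $\partial X\cap P_E$.

*Case 1: $E$ is a vertex or an edge.* The function $g_E$ is affine along a family of parallel lines, and $h_F$ is convex. So each set $\{g_E\ge h_F\}$ is adapted to that family. Apply Lemma 5 with $Y=Y'=X$ and clip to $P_E$.

*Case 2: $E$ is a triangle.* Change variables linearly and subtract an affine function, so that $q_E(x)=|x|^2/2$. This changes the dual plane affinely and preserves conics. Now $P_E=\operatorname{int}E$, and for $b\in\Omega$,
$$g_E(s)-\big(s^Tb-f(b)\big)=\tfrac12|s-b|^2+f(b)-\tfrac12|b|^2.\tag{4}$$
Let $o_1,o_2,o_3$ be the vertices of $E$, with barycentric coordinates $\mu_1,\mu_2,\mu_3$. For $\{i,j,k\}=\{1,2,3\}$, put
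$$Z_k=\{\mu_k\le0,\ \mu_i\ge0,\ \mu_j\ge0\}\cup\{\mu_k\ge0,\ \mu_i\le0,\ \mu_j\le0\}.$$
The three sets $Z_k$ cover $\mathbb R^2\setminus\operatorname{int}E$, and hence every $F\in\mathcal N$. Therefore
$$X=X_1\cap X_2\cap X_3,\qquad X_k=\bigcap_{F\in\mathcal N}\{g_E\ge h_{F\cap Z_k}\}.$$

Foliate the wedge $W_k=\{\mu_i>0,\ \mu_j>0\}$ by circles around $o_k$. Every $b\in Z_i\cup Z_j$ satisfies $\mu_i(b)\mu_j(b)\le0$. So, unless $b=o_k$, the point $b$ lies on no line joining $o_k$ to a point of $W_k$. It follows that $|s-b|$ is monotone or constant along each leaf.

The set where (4) is nonnegative is thus adapted, and so is any intersection of such sets. Hence Lemma 5 applies to $X_i$ and $X_j$ *simultaneously*. After clipping,
$$\Gamma_k=(\partial X_i\cup\partial X_j)\cap\operatorname{int}E$$
is a conic graph of size at most $(d+1)\beta$.

Let $Q$ be the set of all nodes of $\Gamma_1,\Gamma_2,\Gamma_3$. Each point of $Q$ splits at most one arc of each graph. The components of $(\partial X_i\cap\operatorname{int}E)\setminus Q$ and of $(\partial X_j\cap\operatorname{int}E)\setminus Q$ are all components of $\Gamma_k\setminus Q$. So any two of them are equal or disjoint. This holds for every pair $i,j$, and $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$ is the required graph.

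*Conclusion in both cases.* Return to the original coordinates and add $\partial P_E$ to $\Gamma$. By Lemma 4, each face of this graph contains only finitely many points of $\partial D_E$. Removing these points does not disconnect the face, and $D_E$ is the closure of its interior. So each face is contained in $D_E$ or disjoint from it.

Keep only the arcs that separate $D_E$ from its complement, and cut the nonhorizontal ones at their horizontal tangents. From every node, draw horizontal segments within $D_E$ up to the nearest boundary. An end with a horizontal asymptote counts as a node. This produces $O(1)$ trapezoids per node and arc. ∎

**Theorem 7.** *There is an absolute constant $c_0>0$ such that every triangulation $\mathcal T$ of a convex polygon satisfies*
$$c_0\,n\max(\bar\sigma,\log n)\ \le\ N(\mathcal T)\ \le\ n\sigma\,2^{O(\alpha(n)^2)}.$$

*Proof.* For the upper bound, apply Proposition 6 with $\mathcal N$ the set of neighbors of $E$. Then sum over $E$ using Proposition 3.

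For the lower bound, $f^*$ is differentiable inside each trapezoid. So each ellipse of Proposition 1 contains a side of some trapezoid. With Proposition 2, this gives
$$N(\mathcal T)\ge\frac1{20}\Big(\frac{n\bar\sigma}{32}-n\Big).$$
Since $\bar\sigma\ge\frac12\log_2(n/6)$, the claim follows for large $n$. Bounded $n$ is covered by decreasing $c_0$. ∎

### 3.3 Algorithm

Label each trapezoid of Proposition 6 by its entity, and call the collection over all cells a *reduced decomposition*. At every point of a trapezoid, the maximizer is unique and lies in the relative interior of the label. Two trapezoids that share an arc of a side have different labels.

The neighbors are not known in advance. We find a small superset of them by divide and conquer.

For a closed vertical slab $S$, let $f_S=f+I_S$, where $I_S$ is the indicator function. Obtain $\mathcal T_S$ by clipping the triangles that meet $\operatorname{int}S$ and triangulating the results without new vertices. Its stabbing number is at most $3\sigma$. Let $k_S$ count the vertices of $\mathcal T$ in $\operatorname{int}S$.

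Start with the smallest slab containing $\Omega$. A slab is *terminal* if $k_S$ is at most the number of vertices of $\mathcal T_S$ on its two bounding lines, which is at most $2\sigma+2$. Otherwise, split it into slabs $L$ and $R$ by the vertical line $\ell$ at the median abscissa of its $k_S$ vertices.

A terminal slab has $O(\sigma)$ triangles. A nonterminal slab and its two children have $O(k_S)$ triangles. The depth is $O(\log n)$, and the slabs of one depth have $O(n)$ triangles in total.

For each slab we compute a reduced decomposition $\mathcal D_S$ of $f_S^*$ and a list $\Lambda_S$ of pairs of entities of $\mathcal T$, with the following property.

> (P) For all but finitely many $s$ at which $\partial f_S^*(s)$ is a bridge, $\Lambda_S$ contains the pair of entities whose relative interiors contain its endpoints.

#### Step 1: terminal slabs

List all pairs of entities of the triangles meeting $\operatorname{int}S$. For each active entity $E$ of $\mathcal T_S$, run the construction of Proposition 6 with $\mathcal N$ consisting of all the other entities. By (2), a face in $P_E$ belongs to $D_E$ exactly when it lies in $X$. This is decided by binary search in the envelopes of Lemma 5. A slab with $m$ triangles costs $m\sigma\beta\log n$.

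#### Step 2: bridges across the dividing line

Let $\psi=f_R^*-f_L^*$. On each horizontal line, $\psi$ is nondecreasing and runs from $-\infty$ to $+\infty$. Let $\zeta(t)$ be the largest zero of $\psi(\cdot,t)$.

Take $\Delta\in\mathcal D_L$ with sides $l,r$ and $\Delta'\in\mathcal D_R$ with sides $l',r'$. The pair is *valid* at $t$ if both trapezoids meet the line $s_2=t$ and some zero $z$ of $\psi(\cdot,t)$ satisfies
$$l(t)<z\le r(t),\qquad l'(t)\le z<r'(t).$$
It is *canonical* if $z=\zeta(t)$ qualifies. Except at the levels of trapezoids, there is exactly one canonical pair.

Sweep upward from $t=-\infty$, keeping the trapezoids that meet the sweep line in two balanced trees. At each stop, find the pair that is canonical immediately above $t$. This takes $O(\log^2n)$ time by nested binary search on the sign of $\psi$. Then advance as long as the pair remains valid. The next stop is found in constant time.

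For each pair found, choose triangles of $\mathcal T$ containing the two labels, and record the at most $49$ pairs of their entities. Let $\Lambda_S$ consist of these records together with $\Lambda_L$ and $\Lambda_R$.

**Lemma 8.** *The list $\Lambda_S$ satisfies (P), and the sweep makes at most $k_S\sigma\beta$ stops.*

*Proof.* A bridge $\partial f_S^*(s)$ contained in $L$ equals $\partial f_L^*(s)$, and similarly for $R$. Such bridges are covered by induction.

Suppose $\partial f_S^*(s)=[a,b]$, with $a$ strictly left of $\ell=\{x_1=\xi\}$ and $b$ strictly right of it. For $\tau>0$,
$$\psi(s_1+\tau,s_2)\ge\tau(b_1-\xi)>0,\qquad\psi(s_1-\tau,s_2)\le-\tau(\xi-a_1)<0.$$
So $s_1$ is the only zero at level $s_2$. In particular, only finitely many such $s$ occur at stops.

Between stops, the current pair $(\Delta,\Delta')$ is valid with $z=s_1$. For small $\tau>0$, the gradient of $f_S^*$ at $(s_1-\tau,s_2)$ then lies in the label of $\Delta$. By monotonicity it tends to the leftmost point $a$ of $\partial f_S^*(s)$. So the label of $\Delta$ contains $a$, and likewise the label of $\Delta'$ contains $b$. This proves (P).

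To count the stops, let $\mathcal D$ be a reduced decomposition of $f_S^*$ for the triangulation $\mathcal T_L\cup\mathcal T_R$. It is used only in this proof. By Propositions 3 and 6, the levels of $\mathcal D$, $\mathcal D_L$ and $\mathcal D_R$ split $\mathbb R$ into at most $k_S\sigma\beta$ open intervals. Here we discard unnecessary nodes and horizontal cuts, so that the size of each decomposition depends only on its cells. Fix one such interval $J$ and take $t\in J$.

Left of $\zeta(t)$, the labels of $\mathcal D$ agree with those of $\mathcal D_L$ and belong to $\mathcal T_L$. Right of $\zeta(t)$, they agree with those of $\mathcal D_R$ and do not belong to $\mathcal T_L$.

Let $j$ be the number of trapezoids of $\mathcal D$ over $J$ with a label in $\mathcal T_L$. Consecutive trapezoids have different labels, so the canonical $\Delta$ is the $j$th trapezoid of $\mathcal D_L$ for every $t\in J$. Counting from the right gives the same conclusion for $\Delta'$. The canonical pair is therefore constant on $J$, and the sweep stops at most once in $J$. ∎

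#### Step 3: the cells of the merged function

Each entity of $\mathcal T$ splits into $O(1)$ entities of $\mathcal T_S$. So (P), together with the containment pairs, supplies sets $\mathcal N$ for Proposition 6 of total size $O(|\Lambda_S|+k_S)$. Construct the graph for each active $E$, and find its faces by a plane sweep.

By (1) and (2), a face in $P_E$ belongs to $D_E$ exactly when $g_E=\max(f_L^*,f_R^*)$ on an open part of it. We test this at $s+(\eta,\eta^3)$, with $s$ in the face and $\eta>0$ infinitesimal. Two quadratics that agree along this cubic are identical, so the test is exact. It takes $O(\log n)$ time by point location in $\mathcal D_L$ and $\mathcal D_R$ [15].

Finally, remove the nodes that merely subdivide a boundary arc, and form the trapezoids as in Proposition 6. By Propositions 3 and 6, there are at most $k_S\sigma\beta$ of them. The same cleanup is applied in Step 1.

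**Theorem 9.** *The conjugate of any $f\in\operatorname{PLQ}(\mathcal T)$ can be computed deterministically in time $n\sigma\,2^{O(\alpha(n)^2)}\log^3n$, without knowing $\sigma$.*

*Proof.* Summing Step 1 and Lemma 8 over a nonterminal slab $S$ and its descendants gives $|\Lambda_S|\le k_S\sigma\beta\log n$. Steps 2 and 3 therefore cost $k_S\sigma\beta\log^2n$. Each depth, including its terminal slabs, costs $n\sigma\beta\log^2n$, and there are $O(\log n)$ depths. ∎

## 4 Examples

### 4.1 Grids and quasi-uniform meshes

Fix $\kappa>0$. Suppose every triangle has diameter at most $h$ and area at least $\kappa h^2$. The triangles meeting a line lie in a rectangle with sides $2h$ and $d_\Omega$, so $\sigma\le2d_\Omega/(\kappa h)$.

Given $v$, some point $a\in\Omega$ is at distance at least $d_\Omega/2$ from it. The set $a+\frac14(\Omega-a)$ has one sixteenth of the area of $\Omega$ and stays at distance at least $d_\Omega/4$ from $v$. Since $c(v,p)\ge|v-p|/h$ almost surely, $\bar\sigma\ge d_\Omega/(64h)$.

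Hence $N(\mathcal T)$ has order $n\,d_\Omega/h$, up to $\beta$. For a fixed domain, $n$ has order $h^{-2}$. So for *every* such mesh,
$$c_1\,n^{3/2}\le N(\mathcal T)\le c_2\,n^{3/2}\beta,$$
with $c_1,c_2>0$ depending only on $\Omega$ and $\kappa$. Theorem 9 computes the conjugate in time $n^{3/2+o(1)}$, and that exponent is optimal.

This covers the $m\times m$ grids used for timing in [6], with any choice of diagonals. They have $2m^2$ triangles and carry conjugates bounded by $\Omega(m^3)$ distinct ellipses.

### 4.2 Triangulations without interior vertices

Every tree of maximum degree three with $n$ nodes is the dual tree of a triangulation of a strictly convex $(n+2)$-gon. A line crosses triangles along a path of this tree. A balanced tree thus gives $\sigma=O(\log n)$. By Theorem 7, the minimum of $N(\mathcal T)$ over all triangulations with $n$ triangles has order $n\log n$, up to $\beta$.

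For intermediate values, take a complete binary tree with $2^j\ge2$ leaves, and attach a path of $k\ge j$ nodes to each leaf. Then $n=\Theta(2^jk)$ and $\sigma=O(k)$. The $i$th triangle of an attached path introduces a vertex $v$ with $c(v,p)\ge i$ for almost every $p$ outside the triangles of that path. A generic $p$ lies in at most one such path, so $\bar\sigma=\Omega(k)$.

Thus $N(\mathcal T)$ has order $nk$ up to $\beta$, for $k$ ranging from order $\log n$ to order $n$. The table summarizes the main cases.

| Triangulation | Order of $\sigma$ and $\bar\sigma$ | $N(\mathcal T)$, up to $\beta$ |
|---|---|---|
| Balanced (best possible) | $\log n$ | $n\log n$ |
| Grid or quasi-uniform | $\sqrt n$ | $n^{3/2}$ |
| Two long paths (worst possible) | $n$ | $n^2$ |

## 5 Conclusion

The worst-case size of the conjugate per triangle lies between the mean and the maximum stabbing number of the mesh, up to an inverse-Ackermann factor. It is never bounded as the mesh grows, so neither the conjugate nor the convex envelope can be written out in linear time on any family of triangulations. The choice of mesh still changes the worst case from nearly linear to quadratic, and uniform meshes lie halfway in the exponent.

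### 5.1 Future Work

We have not determined whether the factor $\beta$ is necessary, nor the order of $N(\mathcal T)$ when $\bar\sigma$ is much smaller than $\sigma$. Unbounded domains are not treated here.

The functions of Proposition 1 are continuous but not differentiable, and they are finely tuned. It would be useful to know whether the exponent $3/2$ persists for $C^1$ quadratic splines, or under random perturbations of fixed magnitude.
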